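# A Sharp Smoothness Threshold for the Conic BFGS Trust Region Method on Uniformly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorems of Sun, Yuan and Yuan for their conic trust region method assume bounded quasi-Newton matrices. We study whether this assumption can be removed when the objective is uniformly convex with bounded Hessian and the subproblems are solved exactly. For the BFGS update and an acceptance threshold $\mu>0$, it can be removed if the Hessian is Lipschitz continuous. With at least three degrees of freedom and $\mu<3/4$, no weaker modulus of continuity suffices: for each one there is a nearly quadratic function on which the method converges to a nonstationary point. Under the same two restrictions, the method has no iteration bound on a family of uniformly convex $C^\infty$ functions with common derivative bounds and common initial data. Both negative results hold for BFGS and for DFP.

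**Key words.** conic model, trust region method, quasi-Newton update, counterexample.

**AMS subject classification.** 65K05, 90C30, 90C53

## 1. Introduction

Trust region methods with quadratic models tolerate poor Hessian approximations. Powell [7], [8] showed that the model matrices may grow linearly with the iteration number without destroying global convergence, and iteration bounds under such growth are given in [5]. BFGS matrices grow at most linearly on a uniformly convex function with bounded Hessian. On such functions, therefore, the quadratic BFGS trust region method needs no assumption on its matrices and no modulus of continuity for the Hessian.

Davidon [3] replaced the quadratic model by the conic model

$$\psi_k(s)=\frac{g_k^Ts}{1-h_k^Ts}+\frac12\frac{s^TB_ks}{(1-h_k^Ts)^2},\tag{1.1}$$

whose horizon vector $h_k$ allows it to interpolate the previous function value as well as the previous gradient. Sorensen [9] developed a BFGS update for it, and Di and Sun [4] combined it with a trust region. Sun, Yuan and Yuan [10] applied these ideas to the problem

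$$\min\ \tilde f(\tilde x)\quad\text{s.t.}\quad A^T\tilde x=\tilde b.\tag{1.2}$$

Their convergence theorems assume that $\{B_k\}$ is bounded, and later analyses such as [12] also assume that $\{h_k\}$ is bounded. These are assumptions on the output of the algorithm. For a class of collinear scaling methods with line searches, Ariyawansa and Begashaw [1] proved global convergence on uniformly convex functions.

In this paper we consider the method of [10] with exact subproblem solutions and the usual conventions for two cases that its update leaves undefined. The objective is uniformly convex with bounded Hessian. Let $n$ be the dimension of the feasible set and $\mu$ the acceptance threshold. We prove three results.

1. If the Hessian is Lipschitz continuous and $\mu>0$, the BFGS version converges to the solution for every $n$. No bound on $B_k$ or $h_k$ is assumed (Theorem 3.3).
2. Let $n\ge3$ and $\mu<3/4$. For every modulus $\omega$ with $\omega(t)/t\to\infty$ as $t\to0$, the BFGS and DFP versions can converge to a nonstationary point of a function whose Hessian has modulus $\omega$ and is arbitrarily close to $I$ (Theorem 4.4). This covers all Hölder exponents below one, and also moduli such as $t\log\log(1/t)$.
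3. Let $n\ge3$ and $\mu<3/4$. The number of iterations needed to halve the gradient norm cannot be bounded in terms of the initial data, the convexity constant and bounds on the derivatives of all orders (Theorem 4.6).

The closest result we know is that of Liu, Wang, Wen, Yuan and Zhang [6] on the DFP method with Wolfe line searches. They show failure on uniformly convex functions for every Hölder exponent below one, and convergence for Lipschitz Hessians in two variables. Our threshold concerns a different algorithm and is caused by the conic interpolation, since quadratic BFGS has no such threshold. Its positive half holds in every dimension and its negative half for every non-Lipschitz modulus. Yuan [11] gave a quadratic trust region example with $\mu=0$ in which some accumulation points are nonstationary; in ours the gradients stay away from zero. The technique of prescribing the data first and interpolating afterwards is taken from earlier counterexamples, such as those in [2] and [6].

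We do not settle the threshold for $n\le2$, or the convergence of the DFP version for Lipschitz Hessians. Variants that damp the update or truncate $h_k$ are not considered.

Section 2 states the algorithm. Section 3 proves convergence, and Section 4 constructs the examples.

## 2. Motivation and Statement of the Algorithm

Let $\tilde x_0$ be feasible and let the $n$ columns of $Z$ be an orthonormal basis of the null space of $A^T$. The method of [10] acts on the reduced function $f(x)=\tilde f(\tilde x_0+Zx)$, whose stationary points correspond to the Kuhn-Tucker points of (1.2). Any $f$ on $R^n$ is the reduced function of

$$\tilde f(\tilde x)=f(Z^T(\tilde x-\tilde x_0))+\tfrac12\|(I-ZZ^T)(\tilde x-\tilde x_0)\|^2 .$$

So we work only with $f$, and our examples apply to any constraints that leave at least three degrees of freedom. Norms are Euclidean, and $g_k=\nabla f(x_k)$. We often drop the index $k$ and write $+$ for $k+1$.

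For $B$ positive definite and $v^Tr>0$, put

$$U(B,v,r)=C+\frac{rr^T}{v^Tr}+\varphi\,(v^TBv)\,zz^T,\tag{2.1}$$

where

$$C=B-\frac{Bvv^TB}{v^TBv},\qquad z=\frac r{v^Tr}-\frac{Bv}{v^TBv}.$$

Here $\varphi=0$ gives BFGS and $\varphi=1$ gives DFP. The matrix (2.1) is positive definite and maps $v$ to $r$.

**Algorithm 2.1** *([10, Algorithm 2.2])*

*Step 0.* Choose $x_0$, a positive definite $B_0$, $\Delta_0>0$, $0\le\mu<\eta<1$ and $0<\xi_0<\xi_1<1<\xi_2$. Set $h_0=0$ and $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise let $s_k$ minimize (1.1) subject to $\|s\|\le\Delta_k$ and $h_k^Ts<1$.

*Step 2.* Put $Pred_k=-\psi_k(s_k)$, $D=f(x_k)-f(x_k+s_k)$ and $\rho_k=D/Pred_k$. Choose

$$\Delta_{k+1}\in[\Delta_k,\xi_2\Delta_k]\ \text{ if }\rho_k\ge\eta,\qquad \Delta_{k+1}\in[\xi_0\|s_k\|,\xi_1\Delta_k]\ \text{ if }\rho_k<\eta.\tag{2.2}$$

*Step 3.* If $\rho_k\le\mu$, reject the step and keep $x_k,B_k,h_k$. Otherwise put $x_{k+1}=x_k+s_k$, $a=-g_k^Ts_k$, $b=-g_{k+1}^Ts_k$ and

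$$\varrho=\sqrt{D^2-ab},\qquad\gamma=\frac a{D+\varrho},\tag{2.3}$$

taking $\gamma=1$ instead if $D^2\le ab$. Then set

$$v=\gamma s_k,\quad r=g_{k+1}-\frac{g_k}{\gamma^2},\quad B_{k+1}=U(B_k,v,r),\quad h_{k+1}=\Big(1-\frac1\gamma\Big)\frac{g_k}a.\tag{2.4}$$

*Step 4.* Increase $k$ by one and go to Step 1.

The update in [10] is undefined after a rejected step and when $D^2\le ab$. Our conventions in these cases, and the choice $h_0=0$, are those of [12].

A *radius rule* is any deterministic way of making the choice (2.2) from the quantities computed up to that moment. The *simple rule* takes $\Delta_{k+1}=\Delta_k$ if $\rho_k\ge\eta$ and $\Delta_{k+1}=\xi_1\Delta_k$ otherwise. Our examples exist for every radius rule and never meet the case $D^2\le ab$. Under the simple rule they have no rejected steps either.

With $w=s/(1-h^Ts)$, the subproblem becomes the convex problem

$$\min\ g^Tw+\tfrac12w^TBw\quad\text{s.t.}\quad\|w\|\le\Delta(1+h^Tw).$$

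The origin is strictly feasible. For $g\ne0$ the solution is unique and nonzero, and it is characterized by feasibility and

$$g+Bw+\lambda\Big(\frac w{\|w\|}-\Delta h\Big)=0,\qquad\lambda\ge0,\qquad\lambda(\Delta-\|s\|)=0.\tag{2.5}$$

Multiplication by $w^T$ gives

$$w^TBw+\lambda\Delta=-g^Tw.\tag{2.6}$$

With $a=-g^Ts$, we also have

$$0<(1-h^Ts)\,Pred\le a.\tag{2.7}$$

**Lemma 2.2** *Consider an accepted step.*

*(i) If $D^2>ab$, then $v^Tr=2\varrho$.*

*(ii) Let $\gamma>0$ satisfy $a/\gamma>\gamma b$, and suppose $D=\frac12(a/\gamma+\gamma b)$. Then $D^2>ab$, and (2.3) returns this $\gamma$.*

**Proof.** In (i), $a/\gamma=D+\varrho$ and $\gamma b=D-\varrho$, so $v^Tr=a/\gamma-\gamma b=2\varrho$. In (ii), $D^2-ab=\frac14(a/\gamma-\gamma b)^2$, so $D+\varrho=a/\gamma$. □

If $D^2\le ab$ and $f$ is uniformly convex, then $v^Tr=a-b>0$. Hence all $B_k$ are positive definite on such functions.

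Two values of $D$ explain our results. If $D$ is the arithmetic mean of $a$ and $b$, with $a>b$, then $\gamma=1$, $h_+=0$, and (2.4) is the ordinary quasi-Newton update. If $D$ approaches their geometric mean, then $v^Tr\to0$ and $B_+$ can be arbitrarily large. For a step of length $\ell$ and slope $d=a/\ell\gg\ell$ on a function of unit curvature, the two means differ by about $\ell^3/(8d)$. A Lipschitz Hessian rules out such a discrepancy when $d$ is small. Any weaker modulus allows it for every $d$, provided that $\ell$ is small enough.

## 3. Global Convergence

In this section the update is BFGS, and there are positive constants $m,L,M$ such that, for all $x,y$,

$$mI\preceq\nabla^2f(x)\preceq LI,\tag{3.1}$$

$$\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|.\tag{3.2}$$

Let $G$ bound $\|\nabla f\|$ on $\{f\le f(x_0)\}$. The *slope* of a step $s$ of length $\ell$ is $\sigma=a/\ell$.

**Lemma 3.1** *There are $K\ge1$ and $\sigma_*>0$, depending only on $m,L,M,G$, such that every accepted step satisfies*

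$$\sigma\ge m\ell/2,\qquad\sigma^2\ge ma/2,\qquad s^TB_+s\le K\ell^2,\tag{3.3}$$

$$\|h_+\|\le K/\sigma,\qquad|h_+^Tu|\le K\big(|g_+^Tu|/\sigma+\|u\|\big)\quad\text{for all }u.\tag{3.4}$$

*If $\sigma\le\sigma_*$, then also $\|B_+\|\le\|B\|+K$.*

**Proof.** Put $\phi(t)=f(x+ts)$ and

$$p=a-D=\int_0^1(1-t)\phi''(t)\,dt,\qquad q=D-b=\int_0^1t\phi''(t)\,dt.$$

Then $p,q\in[m\ell^2/2,L\ell^2/2]$ and $|p-q|\le M\ell^3/6$. Since $D>0$ we have $a>p$, which gives the first two inequalities in (3.3). Moreover

$$D^2-ab=pq+D(q-p)=p^2+a(q-p).\tag{3.5}$$

If this number is not positive, then $h_+=0$ and $s^TB_+s=p+q\le L\ell^2$, so (3.3) and (3.4) hold. Otherwise

$$\frac1\gamma-1=\frac{\varrho-p}a=\frac{q-p}{\varrho+p},$$

and hence

$$\Big|\frac1\gamma-1\Big|\le\frac{M\ell}{3m},\qquad\frac1\gamma\le1+\frac Lm.\tag{3.6}$$

By (3.5), $\varrho^2\le(L^2/4+GM/6)\ell^4$. Thus $s^TB_+s=2\varrho/\gamma^2=O(\ell^2)$. By (3.6), $h_+$ is a multiple of $g$ with coefficient at most $M/(3m\sigma)$ in absolute value. Now (3.4) follows from $|g^Tu|\le|g_+^Tu|+L\ell\|u\|$ and $\ell/\sigma\le2/m$.

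Finally, let $\sigma\le\sigma_*=3m^2/(4M)$. Since $D<\sigma\ell$, (3.5) gives $D^2-ab\ge m^2\ell^4/8$. By (3.6), $\|r\|\le L\ell+|1-\gamma^{-2}|G=O(\ell)$. Therefore $\|B_+\|\le\|B\|+\|r\|^2/(2\varrho)\le\|B\|+K$. □

So only steep steps can increase $\|B\|$ by a large amount. The next lemma shows that they eventually cease in a run that fails to converge.

**Lemma 3.2** *Assume that $\mu>0$ or that $x_{k+1}-x_k\to0$. Suppose the run is infinite. Then for every $\bar\sigma>0$ only finitely many accepted steps have slope at least $\bar\sigma$.*

**Proof.** The values $f(x_k)$ decrease to a limit $f_\infty$. Put $\nu=m\bar\sigma/(8L)$ and $H=2K/\nu$. Say that iteration $k$ has property $P(\nu')$ if $\|h_k\|\le H$ and some unit vector $e$ satisfies

$$g_k^Te\le-\nu',\qquad e^TB_ke\le K.$$

Put $K_1=GH+2K$, and fix $t_0>0$ with

$$Ht_0\le\tfrac12,\qquad K_1t_0\le\nu/4,\qquad(H+2L/\nu)t_0\le1-\eta.$$

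Suppose $P(\nu')$ holds with $\nu'\ge\nu/2$. Then $\psi_k(te)\le-\nu't+K_1t^2$ for $0\le t\le t_0$. There are two cases.

*Case 1: $\Delta_k\ge t_0$.* Here $Pred_k\ge\nu t_0/4$, and (2.7) gives $\|s_k\|\ge c_1:=\min\{t_0,\nu t_0/(8G)\}$. If accepted, this step would reduce $f$ by at least $\mu\nu t_0/4$ and move the iterate by at least $c_1$. By hypothesis it is therefore rejected when $k$ is large. Then $P(\nu')$ persists, and $\xi_0c_1\le\Delta_{k+1}\le\xi_1\Delta_k$.

*Case 2: $\Delta=\Delta_k<t_0$.* Here $Pred_k\ge(\nu'-K_1\Delta)\Delta\ge\nu\Delta/4$ and $a\ge(1-H\Delta)Pred_k$. Hence

$$D\ge a-L\Delta^2/2\ge\eta\,Pred_k\ge\eta\nu\Delta/4.\tag{3.7}$$

The step is accepted and $\Delta_{k+1}\ge\Delta_k$. Also

$$\sigma\ge b/\ell\ge a/\Delta-L\Delta\ge\nu'-(K_1+GH+L)\Delta\ge\nu'-K_2D,$$

where $K_2=4(K_1+GH+L)/(\eta\nu)$. If $\nu'-K_2D\ge\nu/2$, Lemma 3.1 shows that iteration $k+1$ has property $P(\nu'-K_2D)$, with $e=s_k/\ell$.

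Now suppose that an accepted step with a sufficiently large index $k$ has $\sigma\ge\bar\sigma$. If $\ell\le\bar\sigma/(2L)$, then $b/\ell\ge\sigma-L\ell\ge\nu$. If $\ell>\bar\sigma/(2L)$, then $D\le m\ell^2/4$ because $k$ is large, and $-b/\ell=(q-D)/\ell\ge m\ell/4\ge\nu$. In both cases iteration $k+1$ has property $P(\nu)$, with $e=\pm s_k/\ell$.

We may assume $K_2(f(x_k)-f_\infty)\le\nu/2$. By induction, every later iteration has property $P(\nu/2)$. The two cases then show that the radii are bounded away from zero and that Case 2 occurs infinitely often. By (3.7), $f(x_k)\to-\infty$, which is impossible. □

**Theorem 3.3** *Let $f$ satisfy (3.1) and (3.2), and use the BFGS update. If $\mu>0$, then Algorithm 2.1 either stops at the minimizer of $f$ or converges to it. If $\mu=0$, the same holds for every run with $x_{k+1}-x_k\to0$.*

**Proof.** Suppose not. Since $f(x_k)$ is nonincreasing and $f$ is uniformly convex, there is $\delta>0$ with $\|g_k\|\ge\delta$ for all $k$. By Lemma 3.2 and (3.3), there is $k_0$ such that all accepted steps with $k\ge k_0$ have $\sigma\le\sigma_*$ and $\ell\le1/(4K)$. Put $\Lambda_k=\Lambda+K(k-k_0)$, where $\Lambda\ge\max\{1,\|B_{k_0}\|\}$. Then $\|B_k\|\le\Lambda_k$.

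Fix $\beta>0$, independent of $\Lambda$, with

$$K\beta\le\tfrac12,\qquad\beta\le\delta/6,\qquad K\beta+3L\beta/(2\delta)\le1-\eta.$$

We claim that, if $\Lambda$ is large, then for all $k\ge k_0$ and all $u$,

$$\Delta_k\ge\frac{\xi_0\beta}{\Lambda_k},\qquad\|h_k\|\le K\Lambda_k,\qquad|h_k^Tu|\le K\big(\Lambda_k|g_k^Tu|+\|u\|\big).\tag{3.8}$$

For $k=k_0$ this follows from (3.4), or from $h_{k_0}=0$. Assume it for $k$. For $0\le t\le\min\{\Delta_k,\beta/\Lambda_k\}$,

$$Pred_k\ge-\psi_k(-tg_k/\|g_k\|)\ge\tfrac23\delta t-2\Lambda_kt^2\ge\delta t/3.\tag{3.9}$$

In particular,

$$Pred_k\ge c/\Lambda_k,\qquad c=\delta\xi_0\beta/3.\tag{3.10}$$

If $\|s_k\|\le\beta/\Lambda_k$, then (2.7) and (3.9) with $t=\|s_k\|$ give

$$D\ge(1-K\beta)Pred_k-L\|s_k\|^2/2\ge\eta\,Pred_k.$$

So the radius decreases only when $\|s_k\|>\beta/\Lambda_k$. This proves the first part of (3.8) for $k+1$.

The other two parts need proof only after an accepted step. In that case (2.7) and (3.8) give

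$$a\ge(\tfrac34-K\Lambda_ka)Pred_k.$$

Hence $a\ge c'/\Lambda_k$ with $c'=\min\{1/(4K),c/2\}$. By (3.3),

$$1/\sigma\le\sqrt{2\Lambda_k/(mc')}\le\Lambda_k,$$

provided $\Lambda\ge2/(mc')$. Now (3.4) completes the induction.

We finish with the counting argument of Powell [8]. Let $S=\{k\ge k_0:\rho_k\ge\eta\}$. By (3.10), $\sum_{k\in S}1/\Lambda_k<\infty$, so $S$ has density zero. Then (2.2) forces $\Delta_k$ to decay geometrically, contrary to (3.8). □

For comparison, suppose $\gamma$ is always replaced by $1$, which gives the quadratic BFGS method. Then $h_k=0$ and $\|B_k\|\le\|B_0\|+Lk$. The proof above applies with $k_0=0$, without (3.2) or Lemma 3.2, and its constants are uniform in $f$. Thus neither of the examples in the next section is possible for the quadratic BFGS method.

## 4. Non-convergence and Arbitrarily Slow Progress

In this section $n\ge3$ and $\mu<3/4$. The other parameters, the radius rule and the update (BFGS or DFP) are arbitrary but fixed.

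The examples are built from cycles. A cycle begins with a very short step whose reduction is almost the geometric mean of $a$ and $b$. The resulting large eigenvalue of $B$ keeps the iterates close to a line until they reach the minimizer on that line. There we arrange another short step, as short as we wish.

We first prescribe the *data* at the trial points: the value and, for accepted steps, the gradient. We work with sequences of finite runs indexed by $i\to\infty$. The index $i$ is suppressed, and we pass to subsequences when needed.

Let $e_1,e_2,e_3$ be orthonormal and let $\kappa>0$. A sequence of triples $(g,B,s)$, with $B$ positive definite, is *frozen with parameters* $(t,\alpha)$, where $t\alpha>0$, if

$$g\to-te_1+\kappa e_2,\qquad s\to\alpha e_1,\qquad\|B\|\to\infty,\qquad B/\|B\|\to e_2e_2^T,$$

$$s^TBs=O(1),\qquad\frac{\|Bs\|^2}{s^TBs}=o(\|B\|).\tag{4.1}$$

Condition (4.1) ensures that the next ordinary update does not remove the large eigenvalue. The first lemma produces a frozen sequence, and it is here that the third dimension is used.

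**Lemma 4.1** *Fix a positive definite $B$, a gradient $g=-de_1+\kappa e_2$ and a step $s=\ell e_1$, where $0<\ell<d$. Put $\bar d=d-\ell$ and $T=d+\sqrt{d\bar d}$. Let $J\subset(0,\infty)$ be a compact interval. There is a sequence of data with*

$$b=\bar d\ell,\qquad D>\sqrt{ab},\qquad D\to\sqrt{ab},\qquad g_+\to g+s,$$

*for which the update (2.3)-(2.4) has the following property. Along any subsequence, and for any radii in $J$ tending to $\Delta^*$, the solutions $s_+$ of the new subproblems make $(g_+,B_+,s_+)$ frozen with parameters $(\bar d,\Delta^*)$. Their predicted reductions tend to $\bar d\Delta^*/(1+\Delta^*/T)$.*

**Proof.** For $\zeta\in[0,1]$ and $\epsilon>0$ put $g_+=g+s+\zeta e_3$, so that $a=d\ell$ and $b=\bar d\ell$. Let $\gamma$ be the positive root of $a/\gamma-\gamma b=\epsilon$, and take $D=\frac12(a/\gamma+\gamma b)$. By Lemma 2.2, the update uses this $\gamma$, and $v^Tr=\epsilon$. The matrix $C$ in (2.1) does not depend on $\zeta$ or $\epsilon$. It is positive semidefinite, with kernel spanned by $e_1$.

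Consider any sequence with $\epsilon\to0$, $\zeta\to\zeta^*$ and radii $\Delta\to\Delta^*\in J$. Stars denote limits. We have $\gamma^2\to d/\bar d$, and

$$r^*=g_+^*-\frac{\bar d}d\,g=\frac{\ell\kappa}d\,e_2+\zeta^*e_3,\qquad h_+^*=\frac g{dT},\qquad\epsilon z\to r^*.$$

By (2.1), $\|B_+\|\to\infty$ and $B_+/\|B_+\|\to r^*r^{*T}/\|r^*\|^2$.

Let $(w,\lambda)$ solve (2.5) for the new model. By (2.6),

$$w^TCw+(r^Tw)^2/\epsilon+\lambda\Delta\le-g_+^Tw.\tag{4.2}$$

If $\|w\|\to\infty$ along a subsequence, then (4.2) gives $w/\|w\|\to e_1$. Feasibility would then imply $1\le\Delta^*e_1^Th_+^*=-\Delta^*/T$, which is false. Hence $w$ and $\lambda$ are bounded, and $r^Tw\to0$. By (2.5), $B_+w$ is bounded. Pass to a subsequence on which $w\to w^*$, $\lambda\to\lambda^*$ and $w/\|w\|\to\hat w$.

Let $u\perp r^*$, and let $u_\epsilon$ be the orthogonal projection of $u$ on $z^\perp$. Then $u_\epsilon\to u$. Since $z^Tu_\epsilon=0$,

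$$u_\epsilon^TB_+w=u_\epsilon^TCw+\frac{v^TBu_\epsilon}{v^TBv}\,r^Tw\to u^TCw^*.$$

Thus (2.5) yields

$$u^T\big(g_+^*+Cw^*+\lambda^*(\hat w-\Delta^*h_+^*)\big)=0\qquad\text{for all }u\perp r^*.\tag{4.3}$$

The choice $u=e_1$ gives

$$\lambda^*(e_1^T\hat w+\Delta^*/T)=\bar d.\tag{4.4}$$

So $\lambda^*>0$ and the constraint is eventually active. In particular $w^*\ne0$ and $\hat w=w^*/\|w^*\|$. If $w^*$ is parallel to $e_1$, then $\hat w=e_1$, because $g_+^Tw\le0$.

Suppose $\zeta^*=0$. The vector $u=w^*-(e_1^Tw^*)e_1$ is orthogonal to $e_1$ and $e_2$, and (4.3) becomes $u^TCu+\lambda^*\|u\|^2/\|w^*\|=0$. Hence $u=0$. It follows that $s_+\to\Delta^*e_1$ and $\|w^*\|=\Delta^*/(1+\Delta^*/T)$. By (4.4) and (2.6), $w^TB_+w\to0$. So the predicted reduction tends to $\bar d\|w^*\|$.

Suppose $\zeta^*>0$. We show that $w^*$ is not parallel to $e_1$. Otherwise take $u=\zeta^*e_2-(\ell\kappa/d)e_3$ in (4.3). Since $u^Tg_+^*=(\bar d/d)u^Tg$ and $u^Tg\ne0$, we obtain $\lambda^*\Delta^*/T=\bar d$. This contradicts (4.4) with $\hat w=e_1$. Therefore $\liminf w^TB_+w\ge w^{*T}Cw^*>0$.

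By compactness of $J$, it follows that for each fixed $\zeta>0$ the number

$$\sup_{\Delta\in J}\frac{\|B_+s_+\|^2}{s_+^TB_+s_+}=\sup_{\Delta\in J}\frac{\|B_+w\|^2}{w^TB_+w}$$

stays bounded as $\epsilon\to0$. Take $\zeta=1/i$, and choose $\epsilon\le1/i$ so small that this number is at most $\|B_+\|/i$. This gives the second condition in (4.1). All the other assertions follow from the case $\zeta^*=0$. □

The next lemma steers a frozen sequence by ordinary updates.

**Lemma 4.2** *Let $(g,B,s)$ be frozen with parameters $(t,\alpha)$. Write $B_+=U(B,s,y)$ and $s(\theta)=\theta s-\kappa e_2/\|B\|$. For large $i$, the vectors $y$ can be chosen as follows.*

*(a) Given $\theta\to\theta^*\ge0$, there are $y\to te_1/(1+\theta^*)$ with $B_+s(\theta)=-(g+y)$. If $\theta^*>0$, then $(g+y,B_+,s(\theta))$ is frozen with parameters $(\theta^*t/(1+\theta^*),\ \theta^*\alpha)$.*

*(b) Let $t\ne\alpha$, and let radii $\Delta\to\Delta^*\in(0,\infty)$ be given. There are $y\to\alpha e_1$ with $s^Ty=\|s\|^2$ and the following property. If $s_+$ minimizes the quadratic model with gradient $g+y$ and matrix $B_+$ in the ball of radius $\Delta$, then $(g+y,B_+,s_+)$ is frozen with parameters*

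$$t_+=t-\alpha,\qquad\alpha_+=\operatorname{sign}(t_+)\min\{|t_+|,\Delta^*\}.$$

*The predicted reduction tends to $t_+\alpha_+-\alpha_+^2/2$.*

**Proof.** By (2.1) and (4.1), $B_+-B=o(\|B\|)$, uniformly for bounded $y$ with $s^Ty$ bounded below by a positive number. For such $y$ we have, uniformly,

$$B_+s(\theta)=\theta y-\kappa B_+e_2/\|B\|=\theta y-\kappa e_2+o(1).\tag{4.5}$$

(a) The required equation is

$$y=-\frac{g-\kappa B_+e_2/\|B\|}{1+\theta}.$$

On a small closed ball about $te_1/(1+\theta^*)$, the right side is continuous in $y$ and tends uniformly to the centre. Brouwer's theorem gives solutions, and they tend to the centre. If $\theta^*>0$, then (4.5) shows that $B_+s(\theta)$ is bounded and that $s(\theta)^TB_+s(\theta)$ has a positive limit. So the new sequence is frozen.

(b) Put $\tau^*=t/\alpha-1$. Then $\tau^*>-1$ and $\tau^*\ne0$. Let $\tau$ range over a small closed interval about $\tau^*$. The set $\{\theta:\|s(\theta)\|\le\Delta\}$ is an interval whose end points tend to $\pm\Delta^*/|\alpha|$. Let $\theta$ be its nearest point to $\tau$, and put $\lambda'=\tau/\theta-1$.

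Then $\lambda'$ is continuous in $\tau$, bounded and nonnegative, and it vanishes unless $\|s(\theta)\|=\Delta$. Also $1+\theta\ge\min\{1,1+\tau\}>0$. So $s(\theta)$ solves the subproblem if

$$g+y+(B_++\lambda'I)s(\theta)=0.$$

Write $y=s+u$ with $u\perp s$ and $\|u\|\le1$. The equation becomes

$$(1+\tau)s+(1+\theta)u+R=0,\qquad R=g-\kappa(B_++\lambda'I)e_2/\|B\|.$$

Here $R$ is continuous in $(\tau,u)$ and tends uniformly to $-te_1$. With $\Pi$ the orthogonal projection on $s^\perp$, we must solve

$$\tau=-1-s^TR/\|s\|^2,\qquad u=-\Pi R/(1+\theta).$$

The right sides tend uniformly to $(\tau^*,0)$, so Brouwer's theorem again gives solutions with this limit. Then $s_+=s(\theta)\to\alpha_+e_1$. By (4.5), $B_+s_+$ is bounded and $s_+^TB_+s_+\to\alpha_+^2$. The assertions follow. □

We now assemble one cycle. Fix the initial data of the algorithm and apply it to $F\in C^\infty(R^n)$. We call $(F,k)$ *ready, with length $\ell$ and slope $d$*, if the following hold:

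- $h_k=0$, $s_k=-B_k^{-1}g_k$, $\|s_k\|=\ell<\Delta_k$ and $-g_k^Ts_k=d\ell$;
- $F$ agrees with a quadratic $Q$ with Hessian $I$ near the closed ball $\Omega=\{Q\le Q(x_k)\}$;
- no point evaluated before iteration $k$ lies in the interior of $\Omega$.

Changing $F$ on a compact subset of the interior of $\Omega$ does not affect the earlier iterations. With $\bar d$ and $T$ as in Lemma 4.1, define

$$\rho^*(\Delta)=\Big(1-\frac\Delta{2\bar d}\Big)\Big(1+\frac\Delta T\Big).\tag{4.6}$$

This function decreases for $\Delta\ge0$, because $T>2\bar d$. As $\ell/d\to0$, we have $\rho^*(\bar d)\to3/4$ and $\rho^*(\tau d)\to1-\tau^2/4$, locally uniformly in $\tau$.

**Lemma 4.3** *There are an absolute constant $C_0$ and a constant $c_0>0$, depending only on $\mu$, with the following property. Let $(F,k)$ be ready, with*

$$\nabla^2F\succeq\tfrac12I,\qquad d\le1,\qquad d<\|g_k\|\le2,\qquad\ell\le c_0d^4.$$

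*Put $\kappa=(\|g_k\|^2-d^2)^{1/2}$. There is $\Phi\in C^\infty(R^n)$ with*

$$\|\nabla^j\Phi\|_\infty\le C_0d^{-4}\ell^{3-j},\qquad0\le j\le3,\tag{4.7}$$

*such that for all $d'\in(0,\kappa)$, integers $N\ge3$ and $\epsilon>0$, there are $F'\in C^\infty(R^n)$ and $k'\ge k+N$ satisfying:*

*(i) $F'-F$ has compact support in the interior of $\Omega$, and $\|F'-F-\Phi\|_{C^N}\le\epsilon$.*

*(ii) $(F',k')$ is ready, with length at most $\epsilon$ and slope within $\epsilon$ of $d'$.*

*(iii) In the run on $F'$, $\|x_l-x_k\|\le3d$ for $k\le l\le k'$, and the accepted steps among $k,\dots,k'-1$ have $D^2>ab$.*

*(iv) Under the simple rule, if $\mu<\rho^*(\Delta_k)<\eta$, then all of the steps $k,\dots,k'-1$ are accepted and $\Delta_{k'}=\xi_1\Delta_k$.*

**Proof.** Choose the orthonormal vectors so that $s_k=\ell e_1$ and $g_k=-de_1+\kappa e_2$. Put $x'=x_k+s_k$.

*Stage 1: the short step.* With $a=d\ell$ and $b=\bar d\ell$, let

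$$c=\frac{a+b}2-\sqrt{ab}=\frac{(a-b)^2}{2(\sqrt a+\sqrt b)^2}\le\frac{\ell^3}{2d}.$$

Fix a smooth function $X$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Put

$$\Phi(x)=c\,X\Big(\frac{Q(x_k)-Q(x)}{d\ell}\Big).$$

Since $\|\nabla Q\|\le2$ on $\Omega$, (4.7) holds. Choose $c_0$ so small that $\ell\le d/2$, $F+\Phi$ is convex, and $\rho^*(\bar d)>\mu$. As $Q(x_k)-Q(x')=(a+b)/2\ge\frac34d\ell$, we have $F+\Phi=Q+c$ near the ball $\{Q\le Q(x')\}$.

Give $x'$ the data of Lemma 4.1, with $J=[\min\{\Delta_k,\xi_0\bar d\},\ \xi_2\Delta_k]$. These data tend to those of $F+\Phi$. The predicted reduction is $a/2$, so $\rho_k\to2\sqrt{\bar d/d}>1$. The step is accepted, and the new radius lies in $J$.

*Stage 2: the conic step.* We say that a step $s$ is given the *quadratic value* if its reduction is prescribed to be $-g^Ts-\|s\|^2/2$.

Pass to a subsequence on which the current radius tends to some $\Delta^*$. By Lemma 4.1, the trial point tends to $x'+\Delta^*e_1$.

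If $\Delta^*>2\bar d$, give that point the value of $F+\Phi$. By convexity, the limiting value exceeds $(F+\Phi)(x')$, so the step is rejected. If $\Delta^*\le2\bar d$, give the step the quadratic value. Its ratio then tends to $\rho^*(\Delta^*)$. Pass to a subsequence on which it is always accepted or always rejected.

A rejection requires $\Delta^*>\bar d$. It leaves the model unchanged, multiplies the radius by at most $\xi_1$, and keeps the radius in $J$. After finitely many repetitions we therefore obtain an acceptable step, frozen with parameters $t=\bar d$ and $0<\alpha\le2\bar d$.

*Stage 3: reaching the minimizer on the line.* Suppose the pending step has $\alpha\ne t$. Give it the quadratic value. This determines its ratio, and hence the next radius, which converges to a positive number along a subsequence. Now choose the new gradient $g+y$ by Lemma 4.2(b). Since $s^Ty=\|s\|^2$, the reduction is the arithmetic mean of $a$ and $b$. By Lemma 2.2, the algorithm performs the ordinary update and sets $h_+=0$, as Lemma 4.2 requires.

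The following step, when given the quadratic value, has ratio tending to $1$. So the radius does not decrease further, and after finitely many repetitions the pending step has $\alpha=t$. We leave the data at its end point open. If the step from Stage 2 already has $\alpha=t$, we withdraw its tentative value.

Put $F^*=F+\Phi$, $Q^*=Q+c$ and $P=x'+\bar de_1$. We have reached the following situation.

**(A)** The pending step is frozen with $\alpha=t$. Its end point tends to $P$, and the data at its starting point tend to those of $Q^*$, a quadratic with Hessian $I$. The function $F^*$ equals $Q^*$ near the ball $\Omega^*=\{Q^*\le Q^*(P)\}$, which lies in the interior of $\Omega$. The earlier trial points of the cycle have distinct limits outside $\Omega^*$, and their data tend to those of $F^*$.

To check the last sentence, note that all the limits lie on the line $x'+Re_1$, which meets $\Omega^*$ only at $P$. The accepted limits after $x'$ move strictly monotonically towards $P$. The rejected limits are distinct and lie beyond both $P$ and all the accepted ones.

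If the value at the pending end point tends to $Q^*(P)$, then the ratio of the pending step tends to $1$, or to $\rho^*(\bar d)>\mu$ if it is the step from Stage 2.

*Stage 4: delay.* In situation (A), fix a smooth cutoff $\chi$ that equals $1$ near $\Omega^*$, has compact support in the interior of $\Omega$, and vanishes near the earlier limits. Take a small constant $\theta>0$. Choose the new gradient by Lemma 4.2(a), and choose the value so that $D=(a+b)/2$.

The limiting data at $P$ differ from those of $Q^*$ by $O(\theta)$, so the step is accepted. Let $Q^{**}$ be the quadratic with Hessian $I$ that has these limiting data. Replace $F^*$ by $F^*+\chi\,(Q^{**}-Q^*)$, which is a change of size $O(\theta)$ in $C^N$.

The new radius is at least $\xi_0\|s\|$. So for $\theta<\xi_0$ the next step is $s(\theta)$, frozen with parameters $(\theta t/(1+\theta),\theta t)$. Give it the quadratic value. Its ratio tends to $1-\theta$, which exceeds $\eta$ for small $\theta$. One application of Lemma 4.2(b) then gives a pending step whose two parameters are equal.

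The limits involved are

$$P,\qquad P+\theta te_1,\qquad P+\frac{\theta t}{1+\theta}e_1.$$

They are distinct, and the last one minimizes $Q^{**}$ on the line. The corresponding sublevel ball of $Q^{**}$ is a translate of $\Omega^*$ by $O(\theta)$. Hence, for small $\theta$, (A) holds again with $Q^{**}$ and this last point.

Repeat this stage $N$ times, keeping the total change of $F^*$ below $\epsilon/2$ in $C^N$.

*Stage 5: the next short step.* In situation (A), choose $\vartheta>0$ with $\kappa/\sqrt{1+\vartheta^2t^2}=d'$. Apply Lemma 4.2(a) with $\theta=\kappa\vartheta/\|B\|\to0$, and again take $D=(a+b)/2$. The new data tend to those of $Q^*$ at $P$, so the step is accepted. Call the new iterate $x_{k'}$. Then $h_{k'}=0$, $g_{k'}\to\kappa e_2$, and

$$-B_{k'}^{-1}g_{k'}=\frac\kappa{\|B\|}(\vartheta s-e_2)\to0.$$

The radius is bounded away from zero, so this is the next step. Its slope tends to $d'$.

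*Stage 6: interpolation.* Let $Q'$ be the quadratic with Hessian $I$ that has the prescribed data at $x_{k'}$. Add $\chi\,(Q'-Q^*)$ to $F^*$, with $\chi$ chosen as in Stage 4.

The trial points that received values of $F+\Phi$ need no correction, since all later cutoffs vanish near their limits. Every other earlier limit lies in the interior of $\Omega$. Near each of these, add a fixed cutoff, equal to $1$ near that limit, times the affine function that corrects the data. Choose these cutoffs with small disjoint supports in the interior of $\Omega$, avoiding the other limits and the support of $\chi$.

All the corrections tend to zero in $C^N$ as $i\to\infty$. Fix a large $i$ and call the resulting function $F'$. It has exactly the prescribed data, so the algorithm performs the prescribed run on it. The balls $\{Q'\le Q'(x_{k'})\}$ tend to $\Omega^*$, so $(F',k')$ is ready. This proves (i) and (ii).

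The accepted limits lie within $2d$ of $x_k$, and every update has $D^2>ab$ by Lemma 2.2. This proves (iii). Under the hypothesis of (iv), the first trial step of Stage 2 has ratio in $(\mu,\eta)$, and all other ratios exceed $\eta$. This proves (iv). □

**Theorem 4.4** *Let $n\ge3$ and $0\le\mu<3/4$. Fix the remaining parameters, a radius rule, and the BFGS or DFP update. Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(t)/t\to\infty$ as $t\to0$, and let $0<\delta\le\frac12$. There are $f\in C^2(R^n)$ and initial data $x_0,B_0,\Delta_0$ such that*

$$\|\nabla^2f(x)-I\|\le\delta,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le\delta\,\omega(\|x-y\|)\quad(x\ne y),$$

*and the iterates of Algorithm 2.1 converge to a point $\bar x$ with $\|\nabla f(\bar x)\|\ge\frac12$. Every accepted step has $D^2>ab$. Under the simple rule, every step is accepted.*

**Proof.** For a function $\Psi$ put

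$$[\Psi]=\max\Big\{\|\Psi\|_{C^2},\ \sup_{x\ne y}\frac{\|\nabla^2\Psi(x)-\nabla^2\Psi(y)\|}{\omega(\|x-y\|)}\Big\}.$$

Since $t/\omega(t)$ is bounded on $(0,1]$, $[\Psi]$ is at most a constant times $\|\Psi\|_{C^3}$. For the function $\Phi$ of Lemma 4.3, (4.7) gives

$$\|\nabla^2\Phi(x)-\nabla^2\Phi(y)\|\le\frac{2C_0}{d^4}\min\{\|x-y\|,\ell\}\le\frac{2C_0}{d^4}\Big(\sup_{t\le\ell}\frac t{\omega(t)}\Big)\omega(\|x-y\|).$$

Hence $[\Phi]\to0$ as $\ell\to0$, uniformly for $d$ bounded away from zero.

Choose $\tau\in(0,2)$ with $\mu<1-\tau^2/4<\eta$. Put $d_j^*=(1-\xi_1)\xi_1^j/24$, so that $\sum d_j^*=1/24$. Start with $d_0=d_0^*$ and

$$F_0(x)=\tfrac12\|x\|^2,\qquad x_0=g_0=-d_0e_1+\sqrt{1-d_0^2}\,e_2,$$

$$\Delta_0=\tau d_0,\qquad B_0=\frac{g_0g_0^T}{d_0\ell_0}+I-e_1e_1^T.\tag{4.8}$$

The matrix $B_0$ is positive definite and $B_0(\ell_0e_1)=-g_0$. So for small $\ell_0$ the pair $(F_0,0)$ is ready, with length $\ell_0$ and slope $d_0$.

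We construct ready pairs $(F_j,k_j)$, with lengths $\ell_j$ and slopes $d_j$, such that

$$\tfrac12d_j^*\le d_j\le2d_j^*,\qquad\ell_j\le c_0d_j^4,\qquad[\Phi_j]\le2^{-j-2}\delta,\qquad\mu<\rho_j^*(\tau d_j^*)<\eta,\tag{4.9}$$

and $[F_{j+1}-F_j]\le2^{-j-1}\delta$. Here $\Phi_j$ and $\rho_j^*$ are the functions $\Phi$ and $\rho^*$ of the $j$th pair. For $j=0$, (4.9) holds when $\ell_0$ is small.

Suppose the construction has reached $j$. Then $\|\nabla^2F_j-I\|\le\delta$. By Lemma 4.3(iii), all iterates so far lie within $6\sum_ld_l^*=\frac14$ of $x_0$. Hence $\frac12\le\|g_{k_j}\|\le\frac32$, and Lemma 4.3 applies with $d'=d_{j+1}^*$ and $N=3$. For sufficiently small $\epsilon$, its conclusions (i) and (ii) give the bound on $[F_{j+1}-F_j]$ and (4.9) for $j+1$.

The functions $F_j$ converge to a function $f\in C^2(R^n)$ with $[f-F_0]\le\delta$. Each modification preserves the data at all points evaluated before it. So the run on $f$ agrees with the run on $F_j$ up to iteration $k_j$. By (iii) and $\sum d_j<\infty$, the iterates converge to a point within $\frac14$ of $x_0$. The gradient there has norm at least $\frac12$.

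Under the simple rule, (iv) and (4.9) show by induction that $\Delta_{k_j}=\tau d_j^*$ and that no step is rejected. □

In this example $\|B_{k_j}\|\ge1/(2\ell_j)\to\infty$. Thus the boundedness assumption of [10] can fail, together with the conclusion of its convergence theorems, on functions whose condition number is arbitrarily close to one. Combining Theorems 3.3 and 4.4 gives the exact threshold.

**Corollary 4.5** *Let $n\ge3$ and $0<\mu<3/4$. Use the BFGS update and any radius rule, and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing. The following are equivalent.*

*(a) From all initial data, Algorithm 2.1 stops at or converges to the minimizer of every $f\in C^2(R^n)$ that satisfies (3.1) for some $m,L>0$ and has $\|\nabla^2f(x)-\nabla^2f(y)\|\le\omega(\|x-y\|)$ for $x\ne y$.*

*(b) $\liminf_{t\to0}\omega(t)/t<\infty$.*

**Proof.** If (b) fails, Theorem 4.4 shows that (a) fails. If (b) holds, take $t_j\to0$ with $\omega(t_j)\le Mt_j$. Dividing a segment into pieces of length at most $t_j$ gives

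$$\|\nabla^2f(x)-\nabla^2f(y)\|\le\lceil\|x-y\|/t_j\rceil Mt_j.$$

In the limit this is (3.2), and Theorem 3.3 applies. □

Finally, Theorem 3.3 cannot be strengthened to an iteration bound, however many derivatives are controlled.

**Theorem 4.6** *Let $n\ge3$, $0\le\mu<3/4$ and $0<\delta\le\frac12$. Fix the remaining parameters, a radius rule, and the BFGS or DFP update. There are fixed initial data $x_0,B_0,\Delta_0$ and functions $f_N\in C^\infty(R^n)$, $N\ge3$, such that:*

*(i) $f_N(x)=\frac12\|x\|^2$ for $\|x\|\ge1$, and $\|\nabla^2f_N-I\|\le\delta$ everywhere;*

*(ii) $\sup_N\|\nabla^jf_N\|_\infty<\infty$ for every $j\ge2$;*

*(iii) the run on $f_N$ has $\|g_0\|=1$ and $\|g_k\|>\frac12$ for all $k\le N$.*

*Among the first $N$ steps, all accepted steps have $D^2>ab$, and under the simple rule none is rejected.*

**Proof.** Take the initial data (4.8). Fix $\ell_0$ so small that Lemma 4.3 applies, $\|\nabla^2\Phi\|\le\delta/2$ and $\mu<\rho^*(\Delta_0)<\eta$. For each $N$, apply the lemma to $(F_0,0)$ with $d'=d_0$ and $\epsilon=\delta/2$, and put $f_N=F'$.

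Assertion (i) is immediate. The function $\Phi$ does not depend on $N$, and $\|f_N-F_0-\Phi\|_{C^j}\le\delta/2$ for $N\ge j$. The finitely many remaining differences are smooth with compact support, so (ii) holds. Finally, $\|g_k-g_0\|\le\frac32\cdot3d_0<\frac12$ for $k\le N$. The last sentence of the theorem follows from Lemma 4.3(iii) and (iv). □
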